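# The Minimax Cost of Frozen Decoders in Deep Safe Multi-Task Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-task learning can leave some tasks worse off than if they had been learned alone. The Deep Safe Multi-Task Learning (DSMTL) model of Yue et al. protects each task through *individual learning*: it trains and freezes a single-task model for every task, and then mixes in a public encoder through a learned gate. We ask how much any procedure of this form can gain. We consider $m$ Gaussian linear regression tasks with $n$ samples each, whose parameters lie in an unknown $r$-dimensional subspace of $\mathbb R^d$. The encoders are arbitrary maps with $q$ outputs, and we assume $2\le r\le\min\{m,q\}$ and $q\le d\le n/4$. With affine decoders, the minimax excess risk of individual learning is of order $rd/(n\min\{m,q\})$, while that of joint learning is of order $rd/(n\min\{m,d\})$. Freezing therefore caps the effective number of tasks at the encoder width. For ReLU decoders of depth $L$ and width $W$, the lower bound loses a factor bounded in terms of $L$ and $W$, which is polynomial in $L\log W$ when $r\gtrsim L\log W$. Finally, if least-squares models with linear decoders are factorized with independent random signs and $m\ge Cq$, then even identical tasks of unit norm gain only a constant factor.

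## 1 Introduction

Multi-Task Learning (MTL) [1] lets related tasks divide the cost of learning a common representation. In the standard theory [2], [3], this cost vanishes as the number of tasks grows, and each task pays only for its own decoder.

Sharing can also harm some tasks. Yue et al. [4] call this *negative sharing* and propose the DSMTL model to prevent it. Task $t$ has a private encoder $f_t$, a private decoder $h_t$ and a gate $\alpha_t\in[0,1]$, and all tasks have access to a public encoder $f_S$. The prediction for task $t$ is
$$F_t(x)=h_t\big(\alpha_t f_S(x)+(1-\alpha_t)f_t(x)\big).\tag{1}$$

They study two strategies. Individual learning (DSMTL-IL) first obtains $(f_t,h_t)$ by Single-Task Learning (STL), and then trains only $f_S$ and the gates. They prove that on every task it is no worse than STL in training loss, and no worse in expected loss up to a vanishing term. Joint learning (DSMTL-JL) trains everything together. For it they prove safeness on average and an excess risk bound.

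The per-task guarantee for DSMTL-IL is also met by setting every gate to zero, so it does not say whether the public encoder helps. A natural improvement would be to show that individual learning, with well-designed stages, also enjoys the usual benefit of many tasks. We show that it cannot, and we determine what it can achieve in the standard model of linear tasks that share a subspace.

Suppose that $m$ Gaussian linear regression tasks have $n$ samples each and span at most $r$ dimensions of $\mathbb R^d$. Let the encoders have $q$ outputs, where $2\le r\le\min\{m,q\}$ and $q\le d\le n/4$. Our contributions are the following.

- For affine decoders and $m\ge Cq$, we prove a lower bound of order $rd/(qn)$ on the worst-case excess risk of every individual learning procedure. It allows arbitrary encoders, arbitrary training rules and shared randomness. It holds even if the second stage knows the true tasks.
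- We extend this bound to deep ReLU decoders with unbounded weights, with explicit factors that depend on their size.
- We construct an individual learning procedure with excess risk $O(rd/(n\min\{m,q\}))$. For affine decoders this is the minimax rate, with no logarithmic gap.
- We show that the factorization chosen in the first stage matters. If least-squares models with linear decoders carry independent random signs and $m\ge Cq$, the excess risk is at least of the single-task order $d/n$, even on identical tasks of unit norm.

## 2 Related Work

The benefit of a shared representation is quantified in [2], [3], [5]. For linear tasks, Rohde and Tsybakov [6] study low-rank matrix estimation, and minimax bounds for multi-task models appear in [7], [8], [9]. Cai, Chakraborty and Kpotufe [10] give sharp rates for estimating the shared subspace. The lower bounds in these works concern unrestricted estimators, so they cannot separate individual from joint learning. Our rate for joint learning is the familiar low-rank rate, and we include it only for comparison.

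Other negative results restrict the learner. Hanneke and Xu [11] show limits on adapting to unknown task relatedness. Chua, Lei and Lee [12] give an $\Omega(d/n)$ lower bound for a method that allows no task-specific adjustment of the encoder, when tasks share a representation only approximately. In our setting the representation is shared exactly, the decoders are frozen, and the bound covers every training rule. Training a new encoder against a frozen head is also used in backward-compatible representation learning [13]. We know of no earlier minimax analysis of this constraint.

The closest technique is that of Barnes, Han and Özgür [14]. They bound the Fisher information in a message with few bits by studying integrals of the score over events. We use the same viewpoint, but a bit count is not available here, because a real decoder weight can encode an entire dataset. We instead bound the VC dimension of the events that a public encoder can induce, and apply chaining. The VC bound adapts the sign-pattern and layerwise counting arguments of [15], [16].

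Our upper bound combines two known ideas: truncating the singular value decomposition of the single-task estimates, as discussed in [17], and Gaussian sketching [18].

## 3 Definitions

The dataset $D_t$ of task $t$ consists of $n$ independent samples from
$$x\sim N(0,I_d),\qquad y=\langle\theta_t,x\rangle+\xi,\qquad \xi\sim N(0,1),$$
with $\xi$ independent of $x$. The datasets are independent. The matrix $\Theta=(\theta_1,\dots,\theta_m)$ belongs to
$$\mathcal T_r=\{\Theta\in\mathbb R^{d\times m}:\ \operatorname{rank}\Theta\le r,\ \|\theta_t\|\le1\text{ for all }t\}.$$

An encoder is any measurable map $\mathbb R^d\to\mathbb R^q$. A decoder belongs to $\mathcal H_{L,W}$, the class of networks $\mathbb R^q\to\mathbb R$ with $L$ hidden layers of at most $W$ ReLU units each and an affine output. We take $W\ge2$, so that the class contains all affine functions. For $L=0$ it consists exactly of these, and we then set $W=2$.

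**Definition 1 (Individual and Joint Learning).** Let $\omega$ be a random seed that is independent of the data and available to all tasks. An *individual learning procedure* builds the model (1) in two stages.

1. For each $t$, it chooses $(f_t,h_t)$ as a function of $(t,D_t,\omega)$.
2. It chooses $f_S,\alpha_1,\dots,\alpha_m$ as a function of $(D_1,\dots,D_m,\omega)$.

The second stage is an *oracle* if it may also depend on $\Theta$. A *joint learning procedure* chooses all components as a function of $(D_1,\dots,D_m,\omega)$. All rules are jointly Borel measurable in their arguments and the test input.

**Remark 1.** Definition 1 covers DSMTL-IL with any loss, optimizer, regularizer or common initialization. The first stage need not fit its own data well, and may be designed only to help the second stage.

**Definition 2 (Excess Risk).** The excess risk of the model (1) and its truncated version are
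$$\mathcal R=\frac1m\sum_{t=1}^m\mathbb E_x\big(F_t(x)-\langle\theta_t,x\rangle\big)^2,\qquad
\bar{\mathcal R}=\frac1m\sum_{t=1}^m\mathbb E_x\min\big\{1,(F_t(x)-\langle\theta_t,x\rangle)^2\big\}.$$
The minimax risks $\mathcal R^{\rm IL}$ and $\mathcal R^{\rm JL}$ are the infima of $\sup_{\Theta\in\mathcal T_r}\mathbb E\mathcal R$ over individual learning procedures without an oracle and over joint learning procedures, respectively.

**Remark 2.** The analysis in [4] assumes a bounded Lipschitz loss. For the loss $\min\{1,|y-\hat y|\}$, a prediction error $u$ has excess loss
$$\int_0^1\big[\Pr(|\xi|\le s)-\Pr(|\xi-u|\le s)\big]\,ds\ \ge\ c\min\{1,u^2\}.$$
Indeed, the integral vanishes at $u=0$, increases with $|u|$, and has positive second derivative at $0$. Lower bounds on $\bar{\mathcal R}$ therefore apply to this loss as well.

## 4 Individual Learning with Sketched Decoders

A single-task predictor can be split into an encoder and a decoder in many ways. The following procedure coordinates these choices without exchanging data.

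### 4.1 The First Stage

The seed is a standard Gaussian matrix $\Omega\in\mathbb R^{q\times d}$. Task $t$ computes its least-squares estimate $\hat\theta_t$ and sets
$$w_t=\Omega\hat\theta_t,\qquad h_t(z)=\langle w_t,z\rangle,\qquad f_t(x)=\frac{\langle\hat\theta_t,x\rangle}{\|w_t\|^2}\,w_t .$$
Then $h_t\circ f_t$ is exactly the least-squares predictor. Since $w_t$ is linear in $\hat\theta_t$, linear relations among the tasks become approximate linear relations among the decoders.

### 4.2 The Second Stage

If $q<2r+2$, set all gates to $0$. Otherwise, let $\hat\Theta=(\hat\theta_1,\dots,\hat\theta_m)$ and let $\tilde\Theta$ be its rank-$r$ truncated singular value decomposition. With $H=(w_1,\dots,w_m)$ and its pseudoinverse $H^+$, set
$$f_S(x)=(\tilde\Theta H^+)^\top x,\qquad \alpha_1=\dots=\alpha_m=1 .$$

## 5 Analyses

This section states the results, which are proved in Appendix A.

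### 5.1 Preliminary

The letters $c$ and $C$ denote positive absolute constants that may change from line to line, and $\asymp$ denotes equality up to such constants.

**Assumption 1.** $2\le r\le\min\{m,q\}$ and $q\le d\le n/4$.

The size of the decoders enters through
$$\lambda=2+\lceil L\log_2(W+1)\rceil,\qquad K=\lambda^4\,2^{12\lambda/r}.$$
For affine decoders, $\lambda=2$ and $K$ is bounded by an absolute constant. Whenever $r\ge c\lambda$, we have $K=O(\lambda^4)$.

### 5.2 Analysis on Individual Learning

Our main result is the following lower bound.

**Theorem 1.** Suppose that Assumption 1 holds and $m\ge C\lambda^3q$. Every individual learning procedure with decoders in $\mathcal H_{L,W}$, even with an oracle second stage, satisfies
$$\sup_{\Theta\in\mathcal T_r}\mathbb E\bar{\mathcal R}\ \ge\ \frac cK\cdot\frac{rd}{qn}.$$

**Remark 3.** The bound does not decrease with $m$. It is not an approximation error, since $q\ge r$ and the model can represent all tasks exactly. The difficulty is that each decoder is fixed before the shared subspace is known. At a given input, the public encoder can interact with a decoder through only $q$ numbers. For affine decoders, the proof shows that this exposes roughly a fraction $q/d$ of the task's information about a random direction of the subspace.

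**Remark 4.** Both kinds of restriction in Theorem 1 are needed. If $m\le q$, decoder $t$ can read the $t$-th feature, and an oracle attains zero risk. If decoders are arbitrary measurable maps, one real feature can encode a vector $v\in\mathbb R^d$, from which decoder $t$ computes $\langle\hat\theta_t,v\rangle$. Taking $v$ to be the projection of $x$ onto the column space of $\tilde\Theta$ reproduces the joint estimator $\tilde\Theta$.

The next theorem gives the matching upper bound.

**Theorem 2.** Under Assumption 1, the procedure of Section 4, which uses only linear encoders and decoders, satisfies
$$\sup_{\Theta\in\mathcal T_r}\mathbb E\mathcal R\ \le\ C\,\frac{rd}{n\min\{m,q\}}.$$

### 5.3 Comparison with Joint Learning

**Theorem 3.** Under Assumption 1, with decoders in $\mathcal H_{L,W}$,
$$\mathcal R^{\rm JL}\asymp\frac{rd}{n\min\{m,d\}},\qquad
c\,\frac{rd}{n\min\{m,Kq\}}\le\mathcal R^{\rm IL}\le C\,\frac{rd}{n\min\{m,q\}}.$$
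In particular, for affine decoders,
$$\mathcal R^{\rm IL}\asymp\frac{rd}{n\min\{m,q\}}.$$

**Remark 5.** For affine decoders, freezing costs only a constant factor when $m\le q$, and a factor of order $d/q$ when $m\ge d$. If $q$, $L$ and $W$ are fixed, $n=4d$ and $m,d\to\infty$, then $\mathcal R^{\rm JL}\to0$ while $\mathcal R^{\rm IL}$ stays bounded away from zero.

Here $\mathcal R^{\rm JL}$ refers to the best joint procedure, which need not be the unregularized objective of [4]. Also, the experiments in [4] use at most five tasks with wide encoders. Theorem 3 limits how their method scales with the number of tasks, and does not explain the differences measured there.

### 5.4 Analysis on Independent Initialization

Call a first stage *sign-symmetric* if it returns
$$f_t=\sigma_tf_t^0,\qquad h_t(z)=\sigma_t\langle w_t^0,z\rangle,\qquad\text{where }\langle w_t^0,f_t^0(x)\rangle=\langle\hat\theta_t,x\rangle .$$
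Here the $\sigma_t$ are independent uniform signs, independent of the data and of all pairs $(f^0_t,w^0_t)$.

Gradient descent on a two-layer linear network commutes with negating both layers. Hence such networks, trained to the least-squares solution from independent symmetric initializations, give a sign-symmetric first stage.

**Theorem 4.** Suppose that $2\le d\le n/4$ and $m\ge Cq$, and that all $\theta_t$ equal the same unit vector. After a sign-symmetric first stage, every second stage, even an oracle, satisfies $\mathbb E\bar{\mathcal R}\ge cd/n$.

**Remark 6.** In this setting additional tasks can be harmful. Suppose that $m=q$ and the weight vectors $w_t=\sigma_tw_t^0$ are linearly independent. Some $u$ then satisfies $\langle w_t,u\rangle=1$ for all $t$. A public encoder that outputs $u$ times the pooled least-squares prediction attains risk $O(d/(qn))$. Multiplying the number of tasks by a constant raises the best attainable risk to order $d/n$.

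## 6 Conclusion

For low-rank Gaussian regression tasks under Assumption 1, individual learning with affine decoders has the minimax rate that joint learning would have with $\min\{m,q\}$ tasks. Decoders built from a shared sketch attain this rate, and no change to the encoders or to the training of either stage improves it. For deep decoders our bounds differ by the factor $K$, whose optimal value we have not determined. The minimax rate for $r=1$ is also not covered.

## References

[1] R. Caruana. Multitask learning. *Machine Learning*, 1997.

[2] J. Baxter. A model of inductive bias learning. *JAIR*, 2000.

[3] A. Maurer, M. Pontil, and B. Romera-Paredes. The benefit of multitask representation learning. *JMLR*, 2016.

[4] Z. Yue, F. Ye, Y. Zhang, C. Liang, and I. W. Tsang. Deep safe multi-task learning. arXiv:2111.10601.

[5] S. Du, W. Hu, S. Kakade, J. Lee, and Q. Lei. Few-shot learning via learning the representation, provably. In *ICLR*, 2021.

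[6] A. Rohde and A. Tsybakov. Estimation of high-dimensional low-rank matrices. *Annals of Statistics*, 2011.

[7] N. Tripuraneni, C. Jin, and M. Jordan. Provable meta-learning of linear representations. In *ICML*, 2021.

[8] Y. Tian, Y. Gu, and Y. Feng. Learning from similar linear representations: Adaptivity, minimaxity, and robustness. arXiv:2303.17765.

[9] X. Niu, L. Su, J. Xu, and P. Yang. Learning with shared representations: Statistical rates and efficient algorithms. arXiv:2409.04919.

[10] T. Cai, A. Chakraborty, and S. Kpotufe. The geometry of multitask learning: Sharp rates for shared subspace estimation. arXiv:2610.40713.

[11] S. Hanneke and M. Xu. When more data doesn't help: Limits of adaptation in multitask learning. arXiv:2601.20774.

[12] K. Chua, Q. Lei, and J. Lee. How fine-tuning allows for effective meta-learning. In *NeurIPS*, 2021.

[13] Y. Shen, Y. Xiong, W. Xia, and S. Soatto. Towards backward-compatible representation learning. In *CVPR*, 2020.

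[14] L. P. Barnes, Y. Han, and A. Özgür. Lower bounds for learning distributions under communication constraints via Fisher information. arXiv:1902.02890.

[15] P. Goldberg and M. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 1995.

[16] P. Bartlett, N. Harvey, C. Liaw, and A. Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *JMLR*, 2019.

[17] J. Wang, M. Kolar, and N. Srebro. Distributed multi-task learning with shared representation. arXiv:1603.02185.

[18] N. Halko, P.-G. Martinsson, and J. Tropp. Finding structure with randomness. *SIAM Review*, 2011.

[19] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[20] A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

## Appendix A. Proofs

### A.1 Auxiliary Results

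For matrices, $\|\cdot\|$ is the operator norm and $s_{\min}$ is the smallest singular value. The suprema below are suprema of Borel functions over Euclidean parameters, so they are universally measurable. We use four standard facts.

**(F1)** A class of sets of VC dimension at most $V$, where $V\ge1$, has $L^2(\mu)$ covering number at most $(2/\delta)^{CV}$ at radius $\delta\in(0,1)$, for every probability measure $\mu$. For independent $s_1,\dots,s_m$,
$$\mathbb E\sup_A\Big|\frac1m\sum_t\big(\mathbf 1_A(s_t)-\Pr(s_t\in A)\big)\Big|\le C\sqrt{V/m}.$$
See [19, Section 8.3]. The proof, by symmetrization and Dudley's inequality, does not require identical distributions.

**(F2)** Any $N\ge p$ polynomials of degree at most $4$ in $p$ variables take at most $(32eN/p)^p$ sign vectors in $\{-1,0,1\}^N$. This is Warren's bound in the form given in [15].

**(F3)** Let $G$ be an $N\times k$ standard Gaussian matrix. If $2\le k\le N$, then
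$$\Pr(s_{\min}(G)\le s)\le\Big(\frac{e\sqrt N\,s}{N-k+1}\Big)^{N-k+1}.\tag{2}$$
If $N\ge k+2$, then $\mathbb E\|G^+\|_F^2=k/(N-k-1)$. For any $N$, $k$ and fixed matrix $T$,
$$\mathbb E\|GT\|^2\le C\big(N\|T\|^2+\|T\|_F^2\big).$$
See [18, Section 10.1 and Appendix A]. The last bound follows from the first-moment bound there and Gaussian concentration.

**(F4)** The error $\hat\theta_t-\theta_t$ has the law of $g/\chi$, where $g\sim N(0,I_d)$ and $\chi^2$ is an independent chi-square variable with $n-d+1$ degrees of freedom. For $2\le d\le n/4$, the inverse chi-square moments give $\mathbb E\chi^{-2}\le2/n$ and $\operatorname{Var}(\chi^{-2})\le C/n^3$.

Our first lemma describes what the second stage can do at $k$ inputs. For a decoder $h$, private features $u=(u_1,\dots,u_k)$ and public features $z=(z_1,\dots,z_k)$, with $u_j,z_j\in\mathbb R^q$, define the curve
$$\Gamma(h,u,z)=\Big\{\big(h(\alpha z_j+(1-\alpha)u_j)\big)_{j=1}^k:\ \alpha\in[0,1]\Big\}\subset\mathbb R^k .$$

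**Lemma 1.** Let $2\le k\le\lambda$ and $\tau\ge0$, and let $h$ range over $\mathcal H_{L,W}$.

(i) Each $\Gamma(h,u,z)$ lies in a union of at most $J=k(W+1)^L$ lines.

(ii) The family of sets
$$\{(h,u,v):\ \operatorname{dist}(v+y,\Gamma(h,u,z))\le\tau\},$$
indexed by $(z,y)\in\mathbb R^{kq}\times\mathbb R^k$, has VC dimension at most $V=C\lambda^3q$.

*Proof.* (i) Consider the copy of $h$ evaluated at input $j$, as a function of $\alpha$. Each layer splits each existing linear piece into at most $W+1$ pieces, at the roots of its pre-activations. Each copy therefore has at most $(W+1)^L$ pieces, and their common refinement has at most $J$.

(ii) Put $p=k(q+1)$ and suppose that $N\ge p$ triples $(h,u,v)$ are shattered. We partition the index space $\mathbb R^p$ in rounds. After round $l$, the following holds on each cell and for each triple.

- There are breakpoints $0=\beta_0(z)<\dots<\beta_s(z)=1$ with $s\le J$. Each is a constant divided by an affine function of $z$ that has constant nonzero sign on the cell.
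- On the $i$-th open interval, the signs of the pre-activations in the first $l$ layers of all $k$ copies depend neither on $\alpha$ nor on $z$.

For $l=0$, take one cell and one interval. Suppose that the statement holds for some $l<L$. The input of copy $j$ is $u_j+\alpha(z_j-u_j)$. Hence on each interval, each pre-activation in layer $l+1$ equals $A+\alpha B(z)$, with $A$ constant and $B$ affine.

There are at most $kWJ$ such forms per triple. Refine the cell by fixing the sign of every $B$ and the order of all roots $-A/B(z)$ and old breakpoints. After clearing denominators, this requires the signs of at most $T=C(kWJ)^2$ affine functions per triple. Add the roots that lie in their own intervals to the breakpoints. By the count in (i) there are still at most $J$ intervals, so the statement holds for $l+1$.

After round $L$, the squared distance from $v+y$ to the point of the curve with parameter $\alpha$ is, on each closed interval,
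$$\|A+\alpha B(z)-v-y\|^2,$$
where now $A$ and $B(z)$ lie in $\mathbb R^k$. This quadratic in $\alpha$ is minimized at an endpoint or at its vertex. Whether the minimum is at most $\tau^2$ is determined by the signs of a bounded number of polynomials of degree at most $4$ in $(z,y)$. One more round, with at most $T$ polynomials per triple, therefore fixes the membership of all $N$ triples.

By (F2), each round multiplies the number of cells by at most $(32eNT/p)^p$. Thus $2^N\le(32eNT/p)^{p(L+1)}$, which gives
$$N\le Cp(L+1)\log\big(T(L+1)\big).$$
Since $p\le2\lambda q$, $L+1\le\lambda$ and $\log T\le C\lambda$, the claim follows. ∎

The second lemma shows that the probabilities of all events in a VC class change slowly when the parameter moves in a random direction.

**Lemma 2.** Let $\ell$ be a random vector in $\mathbb R^d$ with $\mathbb E\ell\ell^\top\preceq nI_d$. Let $\mathcal C$ be a class of events of VC dimension at most $V$, where $V\ge1$, and define the seminorm
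$$\Psi(v)=\sup_{A\in\mathcal C}\big|\mathbb E[\mathbf 1_A\langle\ell,v\rangle]\big|.$$
Then $\Psi(v)\le\sqrt n\|v\|$. If $v$ is uniform on the unit sphere of a fixed subspace of dimension $d'$, then $\mathbb E\Psi(v)\le C\sqrt{nV/d'}$.

*Proof.* Put $\mu_A=\mathbb E[\mathbf 1_A\ell]$. By the Cauchy–Schwarz inequality,
$$\|\mu_A\|\le\sqrt n,\qquad\|\mu_A-\mu_B\|\le\sqrt n\,\|\mathbf 1_A-\mathbf 1_B\|_{L^2}.$$
The first inequality gives the first claim. By the second and (F1), the set $\{\pm\mu_A\}$ is covered by $2(2/\delta)^{CV}$ balls of radius $\delta\sqrt n$. For a standard Gaussian vector $g$ in the subspace, Dudley's inequality gives $\mathbb E\Psi(g)\le C\sqrt{nV}$. Finally, $\mathbb E\Psi(g)=\mathbb E\|g\|\cdot\mathbb E\Psi(v)$ and $\mathbb E\|g\|\ge\sqrt{d'}/2$. ∎

We apply Lemma 2 to the score. Let $P_\theta$ be the law of one dataset with parameter $\theta$, and let $\ell_\theta=\sum_{i=1}^n(y_i-\langle\theta,x_i\rangle)x_i$. Then
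$$\nabla_\theta P_\theta(A)=\mathbb E_\theta[\mathbf 1_A\ell_\theta],\qquad \mathbb E_\theta\,\ell_\theta\ell_\theta^\top=nI_d .\tag{3}$$

### A.2 Proof of Theorem 1

Put $k=\min\{\lambda,1+\lfloor r/2\rfloor\}$, so that $2\le k\le r$ and $r-k+1\ge r/2$. Take $J$ and $V$ from Lemma 1, with $V\ge q\ge r$. For small absolute constants $c_0,c_1\in(0,1)$ chosen below, define $\gamma$, $\eta$ and $\tau$ by
$$\gamma^2=c_1\frac{rd}{nkV},\qquad 3\sqrt\eta=(20J)^{-1/(k-1)},\qquad\tau=c_0\eta\gamma\sqrt k .\tag{4}$$
All three are at most $1$.

Let $U$ be a uniformly random $d\times r$ matrix with orthonormal columns. Let $a_1,\dots,a_m$ be independent uniform unit vectors in $\mathbb R^r$, independent of $U$, and set $\theta_t=\gamma Ua_t$. Then $\Theta\in\mathcal T_r$. It suffices to bound the risk averaged over this prior for each value of the seed, which we now fix.

Let $X=(x_1,\dots,x_k)$ consist of $k$ fresh test inputs, and write $f(X)=(f(x_j))_{j\le k}$ for any map $f$. Call task $t$ *accurate* if $\|F_t(X)-X^\top\theta_t\|\le\tau$. We show that the expected fraction of accurate tasks is at most $0.4$.

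**Step 1: Removing the second stage.** Define
$$A_t(z,y)=\{D:\ \operatorname{dist}(y,\Gamma(h_t,f_t(X),z))\le\tau\},$$
where $(f_t,h_t)$ is the output of the first stage for task $t$ on the dataset $D$. For fixed $t$, the class $\mathcal C_t=\{A_t(z,y)\}_{z,y}$ depends only on $X$, and in particular not on $U$. By Lemma 1(ii) with $v=0$, its VC dimension is at most $V$.

If task $t$ is accurate, then $D_t\in A_t(z,X^\top\theta_t)$ for $z=f_S(X)$. This $z$ is the same for all tasks. The fraction of accurate tasks is therefore at most
$$\sup_z\frac1m\sum_t\mathbf 1\{D_t\in A_t(z,X^\top\theta_t)\}.\tag{5}$$

Given $(U,X)$, the triples $(h_t,f_t(X),X^\top\theta_t)$ are independent. By (F1) and Lemma 1(ii) with $y=0$, the expectation of (5) is at most
$$\frac1m\sum_t\mathbb Ep_t+C\sqrt{V/m},\qquad p_t=\sup_z\mathbb E_a\,P_\theta\big(A_t(z,X^\top\theta)\big).$$
Here $\theta=\gamma Ua$, and $a$ is a uniform unit vector independent of $(U,X)$. The hypothesis on $m$ makes the term $C\sqrt{V/m}$ at most $0.1$. It remains to prove $\mathbb Ep_t\le0.3$ for each $t$.

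**Step 2: Resampling part of the task.** The matrix $M=U^\top X$ is an $r\times k$ standard Gaussian matrix. Let $\Pi$ be its column space, which has dimension $k$ almost surely, and let $a_\Pi$ be the projection of $a$ onto $\Pi$. Draw a uniform unit vector $\zeta$ in $\Pi$, independently of $a$, and set
$$a'=a-a_\Pi+\|a_\Pi\|\zeta,\qquad\theta'=\gamma Ua'.$$

Given $(U,X)$, the vector $a'$ has the same law as $a$. We may thus replace $\theta$ by $\theta'$ in the definition of $p_t$. Then $p_t\le p_t^{(1)}+p_t^{(2)}$, where
$$p_t^{(1)}=\sup_z\mathbb E_{a,\zeta}\,P_\theta\big(A_t(z,X^\top\theta')\big),\qquad
p_t^{(2)}=\mathbb E_{a,\zeta}\sup_{A\in\mathcal C_t}|P_{\theta'}(A)-P_\theta(A)| .$$

**Step 3: A gate cannot follow the resampled target.** By (2), $s_{\min}(M)\ge\sqrt r/(40e)$ with probability at least $0.95$. The variable $\|a_\Pi\|^2$ has the law of $\sum_{i\le k}g_i^2/\sum_{i\le r}g_i^2$ for independent standard Gaussians $g_i$, so it is at least $ck/r$ with probability at least $0.95$. We can therefore fix $c_0$ so that
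$$s_{\min}(M)\,\|a_\Pi\|\ge c_0\sqrt k\tag{6}$$
holds with probability at least $0.9$.

Fix $U$, $X$ and $a$ satisfying (6), any $z$, and a dataset drawn from $P_\theta$. The curve $\Gamma(h_t,f_t(X),z)$ is now fixed, while
$$X^\top\theta'=\gamma\|a_\Pi\|M^\top\zeta$$
is still random. The linear map $\gamma\|a_\Pi\|M^\top:\Pi\to\mathbb R^k$ is a bijection that multiplies lengths by at least $c_0\gamma\sqrt k=\tau/\eta$. By Lemma 1(i), if $X^\top\theta'$ is within $\tau$ of the curve, then $\zeta$ is within $\eta$ of one of $J$ fixed lines in $\Pi$.

Consider two unit vectors within $\eta$ of the same line whose components along its direction have the same sign. Their orthogonal components differ by at most $2\eta$. Hence the squares of their parallel components differ by at most $4\eta$, and the parallel components differ by at most $2\sqrt\eta$. The two vectors are therefore within $3\sqrt\eta$ of each other.

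So the unit vectors near one line lie in two spherical caps of Euclidean radius $3\sqrt\eta$. A cap of Euclidean radius $\delta$ on $S^{k-1}$ has normalized measure at most $\delta^{k-1}$. The probability over $\zeta$ is thus at most $2J(3\sqrt\eta)^{k-1}=0.1$, uniformly in $z$. Adding the probability that (6) fails gives
$$\mathbb Ep_t^{(1)}\le0.2 .$$

**Step 4: The class $\mathcal C_t$ cannot detect the resampling.** Given $(U,X,a)$, draw $b$ uniformly from the sphere of radius $\|a_\Pi\|$ in $\Pi\cap a^\perp$. For $\phi\in[0,\pi]$, put
$$a_\phi=a-a_\Pi+a_\Pi\cos\phi+b\sin\phi,\qquad b_\phi=\frac{da_\phi}{d\phi}=-a_\Pi\sin\phi+b\cos\phi .$$
Given $U$, $X$ and $a-a_\Pi$, the pair $(a_\Pi,b)$ is a fixed multiple of a uniformly random orthonormal pair in $\Pi$. Hence $(U,X,a_\phi,b_\phi)$ has the same law for every $\phi$. Moreover, $a'$ can be generated as $a_\phi$ for an independent angle $\phi\in[0,\pi]$ with density proportional to $\sin^{k-2}\phi$.

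Let $\Psi_{\theta,X}$ be the seminorm of Lemma 2 for $P_\theta$, $\ell_\theta$ and $\mathcal C_t$. Integrating (3) along the path $\gamma Ua_\phi$ gives
$$\mathbb Ep_t^{(2)}\le\int_0^\pi\mathbb E\,\Psi_{\gamma Ua_\phi,X}(\gamma Ub_\phi)\,d\phi=\pi\gamma\,\mathbb E\,\Psi_{\theta,X}(v),\qquad v=Ub .\tag{7}$$
We have $\mathbb E\|v\|^2=\mathbb E\|a_\Pi\|^2=k/r$, and we claim that
$$\mathbb E\,\Psi_{\theta,X}(v)\le C\sqrt{\frac{nkV}{rd}} .\tag{8}$$

If $d<3r$, this follows from $\Psi_{\theta,X}(v)\le\sqrt n\|v\|$ and $V\ge r$. Suppose that $d\ge3r$. Let $Z=\operatorname{span}(\theta,x_1,\dots,x_k)$, and write $v=v_Z+v_\perp$ with $v_Z\in Z$ and $v_\perp\perp Z$.

For an orthogonal matrix $O$, the map $(U,X)\mapsto(OU,OX)$ preserves the law of $(U,X)$ and leaves $M$ unchanged. The law of $(\theta,X,v)$ is therefore invariant under simultaneous orthogonal transformations. It follows that, given $(\theta,X,\|v_\perp\|)$, the direction of $v_\perp$ is uniform in $Z^\perp$. This space has dimension $d-k-1\ge d/2$. Since $\Psi_{\theta,X}$ is fixed by the conditioning, Lemma 2 gives
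$$\mathbb E\,\Psi_{\theta,X}(v_\perp)\le C\sqrt{nV/d}\;\mathbb E\|v\|\le C\sqrt{\frac{nkV}{rd}} .$$

To bound $v_Z$, let $\tilde X$ be obtained by projecting the columns of $X$ onto $\theta^\perp$. As $\theta$ is independent of $X$, this is a $(d-1)\times k$ standard Gaussian matrix in an orthonormal basis of $\theta^\perp$. Since $b\perp a$, we have $v\perp\theta$. Hence $v_Z$ lies in the column space of $\tilde X$, and $\tilde X^\top v_Z=X^\top v=M^\top b$. Therefore
$$\|v_Z\|\le\frac{\|M\|\,\|a_\Pi\|}{s_{\min}(\tilde X)} .$$

By (F3), $\mathbb E\big[\|M\|^2\|a_\Pi\|^2\big]=(k/r)\,\mathbb E\|M\|^2\le Ck$. Since $d-k\ge\max\{4,2d/3\}$, integrating (2) gives $\mathbb E\,s_{\min}(\tilde X)^{-2}\le C/d$. The Cauchy–Schwarz inequality then yields
$$\mathbb E\,\Psi_{\theta,X}(v_Z)\le\sqrt n\,\mathbb E\|v_Z\|\le C\sqrt{nk/d}.$$
As $V\ge r$, this proves (8). By (4), (7) and (8), $\mathbb Ep_t^{(2)}\le C\sqrt{c_1}$, which is at most $0.1$ for small $c_1$.

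**Step 5: From accuracy to risk.** By Steps 1–4, the expected fraction of inaccurate tasks is at least $0.6$. Since $\tau\le1$, every inaccurate task satisfies
$$\sum_{j=1}^k\min\big\{1,(F_t(x_j)-\langle\theta_t,x_j\rangle)^2\big\}\ge\tau^2 .$$
The test inputs are independent of $\Theta$ and of the trained model. Hence
$$\mathbb E\bar{\mathcal R}\ge0.6\,\tau^2/k=0.6\,c_0^2\eta^2\gamma^2 .$$

By (4), $\gamma^2\ge c\,rd/(\lambda^4qn)$. Since $J\le k2^\lambda$ and $(20k)^{1/(k-1)}\le40$, we also have $\eta^2\ge c\,2^{-4\lambda/(k-1)}$. If $k=\lambda$, then $4\lambda/(k-1)\le8$. Otherwise $k-1=\lfloor r/2\rfloor\ge r/3$. In both cases $\eta^2\ge c\,2^{-12\lambda/r}$, and so $\mathbb E\bar{\mathcal R}\ge c\,rd/(Kqn)$. ∎

### A.3 Proof of Theorem 2

Let $\Delta=\hat\Theta-\Theta$. By (F4), $\Delta$ has the law of $G\operatorname{diag}(\chi_1^{-1},\dots,\chi_m^{-1})$, where $G$ is a $d\times m$ standard Gaussian matrix independent of the $\chi_t$. Bounding the largest deviation from the mean by the root of the sum of squared deviations gives
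$$\mathbb E\max_t\chi_t^{-2}\le2/n+C\sqrt{m/n^3}.$$
By (F3) and $d\le n$, it follows that
$$\mathbb E\|\Delta\|^2\le C\,\frac{d+\sqrt{dm}+m}{n}\le C\,\frac{d+m}n .$$

Since $\tilde\Theta$ is a best rank-$r$ approximation of $\hat\Theta$ in operator norm, $\|\tilde\Theta-\Theta\|\le2\|\Delta\|$. The difference has rank at most $2r$, so
$$\frac1m\mathbb E\|\tilde\Theta-\Theta\|_F^2\le\frac{8r}m\mathbb E\|\Delta\|^2\le C\frac{rd}{n\min\{m,d\}} .\tag{9}$$

If $q<2r+2$, the procedure returns the least-squares predictors. Their expected risk is at most $2d/n\le6rd/(qn)$, as required.

Suppose that $q\ge2r+2$. The predictors are linear, with coefficient matrix $\tilde\Theta Q$, where $Q=H^+H$ is the orthogonal projector onto the row space of $H$. Thus
$$\sqrt{m\mathcal R}=\|\tilde\Theta Q-\Theta\|_F\le\|\tilde\Theta-\Theta\|_F+\|\Theta Q-\Theta\|_F .\tag{10}$$

Among matrices of the form $BH$, the closest to $\Theta$ in Frobenius norm is $\Theta Q$. Let $U\in\mathbb R^{d\times r}$ have orthonormal columns whose span contains every $\theta_t$, and take $B=U(\Omega U)^+$. Almost surely $B\Omega\Theta=\Theta$, so $BH-\Theta=B\Omega\Delta$.

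The columns of $\Delta$ are independent of $\Omega$ and have second moment matrix at most $(2/n)I_d$. Let $U_\perp$ complete $U$ to an orthonormal basis. Then $\Omega U$ and $\Omega U_\perp$ are independent standard Gaussian matrices, and (F3) gives
$$\frac1m\mathbb E\|\Theta Q-\Theta\|_F^2\le\frac2n\,\mathbb E\|(\Omega U)^+\Omega\|_F^2=\frac2n\Big(r+\frac{r(d-r)}{q-r-1}\Big)\le\frac{6rd}{qn}.$$
The last step uses $q-r-1\ge q/2$ and $q\le d$. Together with (9) and (10), this proves the theorem. ∎

### A.4 Proof of Theorem 3

Since $\operatorname{rank}\tilde\Theta\le r\le q$, a joint procedure can realize $\tilde\Theta$ with a linear public encoder, linear decoders and all gates equal to $1$. The upper bound on $\mathcal R^{\rm JL}$ is then (9).

For the lower bound, projecting each $F_t$ onto the linear functions in $L^2(N(0,I_d))$ does not increase $\mathcal R$. We may therefore consider estimators of $\Theta$.

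Suppose that a regression parameter is uniform on $\{\pm1/(2\sqrt N)\}^p$, with $p\le N$, and is observed through $N$ samples. It has norm at most $1$, and the laws of the data under neighboring vertices have Kullback–Leibler divergence $1/2$. By Assouad's lemma [20, Section 2.7], the Bayes risk in squared error is at least $cp/N$. We use this prior in two ways.

- Draw the $\theta_t$ independently in a fixed $r$-dimensional coordinate subspace, with $p=r$ and $N=n$. This gives $\mathcal R^{\rm JL}\ge cr/n$.
- Split the tasks into $r$ nonempty groups of size at most $2m/r$, and draw one parameter for each group, independently. Here $p=d$, and $N\le2mn/r$ is the number of samples in the group. This gives $\mathcal R^{\rm JL}\ge c\,rd/(mn)$.

In both cases $\Theta\in\mathcal T_r$, and the data generated by one parameter carry no information about the others. This proves the rate for $\mathcal R^{\rm JL}$.

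The upper bound on $\mathcal R^{\rm IL}$ is Theorem 2. For the lower bound, note first that $\mathcal R^{\rm IL}\ge\mathcal R^{\rm JL}\ge c\,rd/(mn)$. If $m<C\lambda^3q$, this is also at least $c\,rd/(Kqn)$. If $m\ge C\lambda^3q$, the latter bound follows from Theorem 1 and $\mathcal R\ge\bar{\mathcal R}$. ∎

### A.5 Proof of Theorem 4

Let $\theta$ be the common parameter. Take two fresh test inputs $X=(x_1,x_2)$ and set $\tau=c_2\sqrt{d/n}$ for a small constant $c_2\in(0,1)$. Put $y=X^\top\theta$ and $\hat y_t=X^\top\hat\theta_t$. Call task $t$ *separated* if $\operatorname{dist}(y,\mathbb R\hat y_t)>\tau$.

We first show that each task is separated with probability at least $1/2$. Let $\theta_t^\perp$ be the component of $\theta$ orthogonal to $\hat\theta_t$. Given $\hat\theta_t$, the vector $X^\top\theta_t^\perp$ is isotropic Gaussian and independent of $\hat y_t$. Hence $\operatorname{dist}(y,\mathbb R\hat y_t)$ has the law of $\|\theta_t^\perp\|\,|g|$ for an independent $g\sim N(0,1)$.

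Since $\|\theta\|=1$,
$$\|\theta_t^\perp\|=\frac{\|(I-\theta\theta^\top)(\hat\theta_t-\theta)\|}{\|\hat\theta_t\|}.$$
By (F4) and $d\ge2$, the numerator is at least $c\sqrt{d/n}$ with probability at least $0.9$. Since $\mathbb E\|\hat\theta_t\|^2\le2$, the denominator is at most $\sqrt{20}$ with probability at least $0.9$. Also $|g|\ge0.1$ with probability at least $0.9$. This proves the claim for small $c_2$.

Now fix public features $z=(z_1,z_2)$ and put $b_t=(\langle w_t^0,z_j\rangle)_{j=1,2}$. The curve of task $t$ is the segment
$$\{(1-\alpha)\hat y_t+\alpha\sigma_tb_t:\ \alpha\in[0,1]\}.$$
Suppose that the segments for both values of $\sigma_t$ contain a point within $\tau$ of $y$. A convex combination of the two points cancels $b_t$, so it lies in $\mathbb R\hat y_t$, and it is still within $\tau$ of $y$. Thus, for a separated task and a fixed $z$, at most one sign allows an error of at most $\tau$.

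Define accurate tasks as in Section A.2, and bound their fraction by a supremum over $z$ as in (5). Condition on $X$, the data and all pairs $(f_t^0,w_t^0)$, so that only the independent signs remain random. By (F1) and Lemma 1(ii) with $L=0$ and $k=2$, the expected fraction of accurate tasks is at most
$$1-\tfrac12\cdot\tfrac12+C\sqrt{q/m},$$
which is at most $7/8$ by the hypothesis on $m$. As in Step 5 of Section A.2,
$$\mathbb E\bar{\mathcal R}\ge\frac18\cdot\frac{\tau^2}2\ge c\,\frac dn .\qquad\blacksquare$$
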